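# Globally Decisive Behaviourally Correct Learning from Monotone Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *language learning in the limit*, a learner is *monotone* if it never withdraws a correctly conjectured element, and *decisive* if it never returns to an abandoned language. For *behaviourally correct* learning, Doskoč and Kötzing proved that monotonically learnable classes can be learned without U-shapes, and asked whether they can be learned decisively.

We give a positive answer in a strong form. Every monotone Gold-style learner can be effectively replaced by a partially set-driven learner which is decisive on all texts, including texts for languages it does not learn. A weak consequence of monotonicity suffices, and it is needed only on finite target languages. We also prove that monotonicity cannot be preserved: some class has a set-driven monotone learner, but each of its monotone learners makes arbitrarily many U-shapes.

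**Keywords:** Language Learning in the Limit · Behaviourally Correct Learning · Decisiveness · Monotonicity · Map.

## 1 Introduction

**Motivation** In Gold's model [11], a computable learner reads a list of the elements of an unknown language and repeatedly outputs a program meant to enumerate it. The learner is *behaviourally correct* [5,17] if only finitely many of these programs are wrong. Restrictions on the sequence of conjectures may reduce what can be learned, and a *map* records how the resulting criteria compare.

Two such restrictions concern returning to old conjectures. A *non-U-shaped* learner [2] never leaves the target language and comes back to it. A *decisive* learner [16] never does so for any language. Both reduce the power of behaviourally correct learning, and decisiveness reduces it strictly more [2,10].

Doskoč and Kötzing [8] determined the behaviourally correct maps for the usual restrictions other than decisiveness. Their central inclusions [8, Thms. 3 and 5] are

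$$[\mathbf{TxtPsdMonBc}]\subseteq[\mathbf{TxtPsdNUBc}],\qquad [\mathbf{TxtGMonBc}]\subseteq[\mathbf{TxtGNUBc}].$$

They leave open whether monotone learning also implies decisive learning. For explanatory learning this is a theorem of Kötzing and Palenta [14]. Their proof deliberately spoils a conjecture once a syntactic mind change is found. A behaviourally correct learner may change its program at every step, so that signal is not available here.

**Our Contribution** We answer the question by proving

$$[\mathbf{TxtGMonBc}]\subsetneq[\tau(\mathbf{Dec})\mathbf{TxtPsdBc}],$$

see Theorem 3 and Corollary 4. This implies both inclusions above and improves them in four ways.

1. The new learner is decisive, not merely non-U-shaped.
2. It is decisive on every text, whether or not it learns the content of that text.
3. It ignores the order of the data even if the given learner does not. This is impossible within monotone learning, as $[\mathbf{TxtPsdMonBc}]\subsetneq[\mathbf{TxtGMonBc}]$ [7].
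4. The given learner need not be monotone. We only require that, once a conjecture contains an entire *finite* target, all later conjectures contain it. On infinite targets, convergence is enough.

This settles the position of decisiveness in the maps, see Figure 1.

Next, we ask whether the new learner can remain monotone. Theorem 5 shows that it cannot, even if decisiveness is weakened to a fixed finite bound on the number of U-shapes. So although monotone learnability implies non-U-shaped learnability, requiring both properties of one learner is a proper restriction.

```
                  T
                  |
                  NU
                  |
                 Dec
          (new) /   \
             Mon     Caut = WMon = SemConv
                \   /
                SMon
```

*Fig. 1: The behaviourally correct map with decisiveness, for Gold-style and for partially set-driven learners. Each line is a proper inclusion, read upwards. The two branches are incomparable.*

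**Future Work** For monotone input learners, our learner is consistent on the target languages. On other texts it may omit one datum in order to stay decisive. We do not know whether consistency and decisiveness can both be achieved on all texts.

**Structure of the Work** Section 2 fixes the notation. Section 3 arranges the hypotheses of an arbitrary learner into nested blocks of finite sets. Section 4 builds the decisive learner from these blocks, and Section 5 shows that monotone learners need U-shapes.

## 2 Preliminaries

We use the notation of [8]. For background, see [12].

### 2.1 Mathematical Notation

Let $(\varphi_e)_{e\in\mathbb N}$ be an acceptable numbering of the partial computable functions. Let $W_e$ be the domain of $\varphi_e$, and $W_e^s$ the finite part enumerated within $s$ steps. A *language* is a recursively enumerable (r.e.) subset of $\mathbb N$, and a *learner* is a partial computable function. If $h(\sigma)$ is undefined, we read $W_{h(\sigma)}$ as $\emptyset$. We specify learners by uniform enumerations of their conjectures, so they are total by the S-m-n Theorem.

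A *text* is a function $T\colon\mathbb N\to\mathbb N\cup\{\#\}$, where $\#$ is a pause. Its first $n$ entries form $T[n]$. The *content* of a text or sequence is the set of numbers occurring in it, and a text *for* $L$ has content $L$. We write $S_\#^*$ for the finite sequences over $S\cup\{\#\}$, and $S_\#^{\le n}$ for those of length at most $n$. On sequences, $\subseteq$ is the prefix relation and $\le$ is the order of their code numbers.

A set $E$ is an *initial segment* of $Y$ if $E\subseteq Y$ and every element of $Y\setminus E$ exceeds every element of $E$. We put $\max\emptyset=-1$ and, for finite non-empty $D$, write $D^-=D\setminus\{\max D\}$.

### 2.2 Language Learning in the Limit

On a text $T$, a learner $h$ produces a sequence $p$ of hypotheses. For *Gold-style* learners ($\mathbf G$, [11]) we have $p(i)=h(T[i])$. For *partially set-driven* learners ($\mathbf{Psd}$, [3,18]) we have $p(i)=h(\mathrm{content}(T[i]),i)$, and for *set-driven* learners ($\mathbf{Sd}$, [19]) we have $p(i)=h(\mathrm{content}(T[i]))$.

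Besides behavioural correctness, decisiveness and non-U-shapedness, we consider consistency [1], strong, plain and weak monotonicity [13,20], cautiousness [16] and semantic conservativeness [15]. Each requires $p$ to be total. With $L=\mathrm{content}(T)$, the conditions are

$$\begin{aligned}
\mathbf{Bc}&:\ W_{p(i)}=L\text{ for all but finitely many }i,\\
\mathbf{Dec}&:\ \forall i\le j\le k\colon W_{p(i)}=W_{p(k)}\Rightarrow W_{p(j)}=W_{p(i)},\\
\mathbf{NU}&:\ \forall i\le j\le k\colon W_{p(i)}=W_{p(k)}=L\Rightarrow W_{p(j)}=L,\\
\mathbf{Cons}&:\ \forall i\colon \mathrm{content}(T[i])\subseteq W_{p(i)},\\
\mathbf{SMon}&:\ \forall i\le j\colon W_{p(i)}\subseteq W_{p(j)},\\
\mathbf{Mon}&:\ \forall i\le j\colon W_{p(i)}\cap L\subseteq W_{p(j)},\\
\mathbf{WMon}&:\ \forall i\le j\colon \mathrm{content}(T[j])\subseteq W_{p(i)}\Rightarrow W_{p(i)}\subseteq W_{p(j)},\\
\mathbf{Caut}&:\ \forall i\le j\colon \neg(W_{p(j)}\subsetneq W_{p(i)}),\\
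\mathbf{SemConv}&:\ \forall i\le j\colon \mathrm{content}(T[j])\subseteq W_{p(i)}\Rightarrow W_{p(i)}=W_{p(j)}.
\end{aligned}$$

We further call a learner *retentive* on $T$ if

$$\forall i\le j\colon\ L\subseteq W_{p(i)}\Rightarrow L\subseteq W_{p(j)}.$$

Both $\mathbf{Mon}$ and $\mathbf{WMon}$ imply this. A learner *makes $k$ U-shapes* on $T$ if there are positions $i_0<j_1<i_1<\dots<j_k<i_k$ such that its conjecture is correct at every $i_r$ and wrong at every $j_r$.

Juxtaposition of restrictions denotes conjunction. A learner has a property *on a language* if it has it on all texts for that language. For $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$, a $\beta$-learner $\mathbf{Txt}\beta\delta$-*learns* a class $\mathcal L$ if it satisfies $\delta$ on every $L\in\mathcal L$. The collection of classes learnable in this way is $[\mathbf{Txt}\beta\delta]$. The prefix $\tau(\mathbf{Dec})$ additionally requires the learner to be *globally decisive*, that is, decisive on all texts.

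### 2.3 Locking Sequences

Suppose that $h$ $\mathbf{TxtGBc}$-learns $L$. Every $\sigma\in L_\#^*$ begins a text for $L$, so there is $\tau\in L_\#^*$ with $W_{h(\sigma\tau)}=L$. Moreover, $h$ has a $\mathbf{Bc}$-*locking sequence* on $L$, that is, some $\sigma\in L_\#^*$ with $W_{h(\sigma\tau)}=L$ for all $\tau\in L_\#^*$ [3,12].

## 3 Set-Driven Blocks

Throughout this section, $h$ is any learner which $\mathbf{TxtGBc}$-learns a class $\mathcal L$. We first remove the dependence on order for infinite targets. This step is not new: it is the search for locking sequences from [6, Thm. 10], which Doskoč and Kötzing credit to Jain, with the size of the input as the counter.

**Lemma 1.** *There is a total set-driven learner $f$ such that every infinite $L\in\mathcal L$ has a finite subset $D_L$ with $W_{f(D)}=L$ for all finite $D$ satisfying $D_L\subseteq D\subseteq L$.*

*Proof.* Enumerate $x$ into $W_{f(D)}$ if there is $\sigma\in D_\#^*$ such that

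- $x\in W_{h(\sigma\tau)}$ for all $\tau\in D_\#^{\le|D|}$, and
- for every $\sigma'\le\sigma$ in $D_\#^*$ there is $\tau\in D_\#^*$ with $x\in W_{h(\sigma'\tau)}$.

Both universal quantifiers have finite range, so the condition is r.e.

Let $L\in\mathcal L$ be infinite, with $\mathbf{Bc}$-locking sequence $\sigma_0$. For each $\sigma\le\sigma_0$ in $L_\#^*$, fix $\tau_\sigma\in L_\#^*$ with $W_{h(\sigma\tau_\sigma)}=L$. Choose a finite $D_L\subseteq L$ which contains the contents of $\sigma_0$ and of all $\tau_\sigma$, and whose size is at least every $|\tau_\sigma|$.

Let $D_L\subseteq D\subseteq L$. Each $x\in L$ is enumerated with witness $\sigma_0$. Conversely, let $x$ be enumerated with witness $\sigma$. If $\sigma<\sigma_0$, the first condition with $\tau_\sigma$ gives $x\in L$. Otherwise, the second condition with $\sigma'=\sigma_0$ gives $x\in L$. □

A *block* is a family of sets

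$$[E,Y]=\{D\mid E\subseteq D\subseteq Y\},$$

where $Y$ is finite and $E$ is a proper initial segment of $Y$. We call $E$ its *bottom* and $Y$ its *top*. Intuitively, a block asks the learner to enumerate $Y$ on all inputs in the block.

A family of blocks is *well nested* if, whenever two distinct blocks have a common member, one is contained in the other and their tops differ in size by at least two. A block $[E,Y]$ is *$n$-confirmed* if

$$\exists\sigma\in E_\#^{\le|E|}\ \forall\tau\in Y_\#^{\le n}\colon\ Y\subseteq W_{h(\sigma\tau)}.$$

This is an r.e. property, and it persists when $n$ is decreased.

**Lemma 2.** *There is an r.e., well nested family $\mathcal B$ of blocks such that*

*(a) every $[E,Y]\in\mathcal B$ is $|Y|$-confirmed, and*

*(b) for every infinite $L\in\mathcal L$ there are $E$ and $Y_0\subsetneq Y_1\subsetneq\cdots$ with $\bigcup_iY_i=L$ and $[E,Y_i]\in\mathcal B$ for all $i$.*

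*Proof.* Take $f$ from Lemma 1. Call a block $[E,Y]$ *valid* if it is $|Y|$-confirmed and $Y\subseteq W_{f(D)}$ for all $D\in[E,Y]$. Validity is r.e.

For finite $E$ and $s\in\mathbb N$, let $\mathrm{cl}_s(E)$ be the least set $C\supseteq E$ such that, for all finite $D$,

$$E\subseteq D\subseteq C\ \Rightarrow\ \{x\in W^s_{f(D)}\mid\max E<x\le s\}\subseteq C.$$

This finite set is computable from $E$ and $s$, and $E$ is an initial segment of it. The validity test and the closure adapt the forward verification of [6] and the forward enumeration of [8], respectively.

Obtain $Z_s(E)$ from $\mathrm{cl}_s(E)$ by deleting the $2|E|$ largest elements, or all elements if there are fewer. Thus an element is kept exactly if $\mathrm{cl}_s(E)$ has at least $2|E|$ larger ones. We have

$$E\subseteq E'\subseteq\mathrm{cl}_s(E)\text{ and }s'\le s\ \Rightarrow\ \mathrm{cl}_{s'}(E')\subseteq\mathrm{cl}_s(E)\text{ and }Z_{s'}(E')\subseteq Z_s(E).\tag{1}$$

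Indeed, $\mathrm{cl}_s(E)$ satisfies the closure condition defining $\mathrm{cl}_{s'}(E')$. The second inclusion follows from the first and $|E|\le|E'|$.

Algorithm 1 proposes blocks in stages. At a given stage, a set $E$ is *covered* if some block $[E',Y']$ proposed earlier satisfies $E'\subsetneq E\subseteq Y'$.

> **Algorithm 1:** Proposing blocks.
>
> Each stage $s$ attends to one finite set $E$, following a computable schedule in which every finite set occurs infinitely often. Put $Y=Z_s(E)$ and propose $[E,Y]$ if
>
> (i) $E$ is not covered,
>
> (ii) all earlier proposals with bottom $E$ are seen to be valid within $s$ steps, and
>
> (iii) $|Y|>|E|$, and $|Y|\ge|Y'|+2$ for every earlier proposal $[E,Y']$.

Both $E$ and $Y$ are initial segments of $\mathrm{cl}_s(E)$, so by (iii) each proposal is a block. Let $\mathcal B$ consist of the valid proposals. Then $\mathcal B$ is r.e. and satisfies (a).

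We show that the proposals are well nested. Let $[E',Y']$ and $[E,Y]$ be proposed at stages $s'<s$ and have a common member $D$. Both bottoms are initial segments of $D$, so they are comparable. If $E'\subsetneq E$, then $E$ would be covered at stage $s$. Hence

$$E\subseteq E'\subseteq D\subseteq\mathrm{cl}_s(E),$$

and (1) gives $Y'\subseteq Y$. So $[E',Y']\subseteq[E,Y]$. If $E=E'$, the gap in size comes from (iii). Otherwise,

$$|Y'|=|\mathrm{cl}_{s'}(E')|-2|E'|\le|\mathrm{cl}_s(E)|-2|E|-2=|Y|-2.$$

It remains to prove (b). Let $L\in\mathcal L$ be infinite and let $E_k$ consist of its $k$ least elements. Fix $k_0$ such that $D_L\subseteq E_{k_0}$ and $(E_{k_0})_\#^{\le k_0}$ contains a $\mathbf{Bc}$-locking sequence for $h$ on $L$.

*Claim.* For some $k$, infinitely many blocks $[E_k,Y]$ with $E_{k_0}\subseteq Y$ are proposed.

Suppose that no $k<k_0$ has this property. Choose a stage $s_0$ from which on no such block is proposed for any $k<k_0$. Only finitely many sets are covered at stage $s_0$. Let $k\ge k_0$ be least such that $E_k$ is not among them.

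Then $E_k$ is never covered. For if a proposal $[E',Y']$ at a stage $\ge s_0$ satisfied $E'\subsetneq E_k\subseteq Y'$, then $E'$ would be an initial segment of $E_k$, so $E'=E_j$ with $j<k$. The choice of $s_0$ excludes $j<k_0$. If $k_0\le j<k$, then $E_j$ is already covered, and (i) excludes the proposal.

By Lemma 1, the sets $\mathrm{cl}_s(E_k)$ stay inside $L$ and increase to $L$. In particular, $|Z_s(E_k)|$ tends to infinity. By the choice of $k_0$, every block $[E_k,Y]$ with $Y\subseteq L$ is valid. So after any finite number of proposals with bottom $E_k$, conditions (i)–(iii) eventually hold again. This proves the claim.

Take $k$ as in the claim and let $D=E_{\max(k,k_0)}$. By (ii), all the infinitely many blocks in the claim are valid. They contain $D$, so their tops form a strictly increasing chain of subsets of $W_{f(D)}=L$.

Furthermore, $E_k\subseteq D\subseteq\mathrm{cl}_s(E_k)$ for all large $s$, and all elements of $L\setminus E_k$ exceed $\max E_k$. Therefore each $x\in L$ belongs to $\mathrm{cl}_s(E_k)$ for all large $s$. Since $L$ is infinite, $x$ also belongs to $Z_s(E_k)$ for all large $s$. Hence the union of the tops is $L$. □

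## 4 Partially Set-Driven and Gold-Style Maps

We now turn blocks into conjectures. On input $(D,n)$, the learner enumerates the tops of the blocks containing $D$, as far as they can be $n$-confirmed. A growing counter thus switches off the blocks which overgeneralize a finite target.

There is one danger. A block with top $Y$ may be switched off, and later the data may become exactly $Y$. Conjecturing the data would then be a return to $Y$. In this situation we conjecture $Y^-$ instead, which is not a top because of the gap in size. Retentiveness guarantees that this never happens when $Y$ is a target.

**Theorem 3.** *Let $h$ $\mathbf{TxtGBc}$-learn $\mathcal L$ and be retentive on every finite $L\in\mathcal L$. Then some learner $h'$, whose program is computable from one for $h$, $\tau(\mathbf{Dec})\mathbf{TxtPsdBc}$-learns $\mathcal L$. If $h$ is monotone or weakly monotone on $\mathcal L$, then $h'$ is also consistent on $\mathcal L$.*

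*Proof.* Take $\mathcal B$ from Lemma 2. In this proof, all blocks and tops are those of $\mathcal B$. Enumerate $\mathcal B$ with at most one block per step, and let $t(I)$ be the step at which $I$ first appears. Call $I$ *$n$-active* if $n<t(I)$ or $I$ is $n$-confirmed. This property is r.e. and persists when $n$ is decreased.

Let $\mathcal A(D,n)$ be the family of $n$-active blocks containing $D$. It is a chain, since $\mathcal B$ is well nested. Define

$$W_{h'(D,n)}=\bigcup_{[E,Y]\in\mathcal A(D,n)}Y\ \cup\ \begin{cases}D^-,&\text{if $D$ is the top of a block $I$ with }t(I)\le n,\\ D,&\text{otherwise.}\end{cases}$$

The case distinction is decidable, and all constructions so far are effective in $h$.

For the analysis, let $D^\circ=D^-$ if $D$ is a top, and $D^\circ=D$ otherwise. If $D$ is the top of $I$ and $\mathcal A(D,n)$ is empty, then $I$ is not $n$-active, so $t(I)\le n$. Therefore

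$$W_{h'(D,n)}=\begin{cases}D^\circ,&\text{if }\mathcal A(D,n)=\emptyset,\\ \bigcup_{[E,Y]\in\mathcal A(D,n)}Y,&\text{otherwise.}\end{cases}\tag{2}$$

We also have that

$$D^\circ\text{ is not a top, and $D$ and $D^\circ$ belong to the same blocks.}\tag{3}$$

This is trivial unless $D$ is the top of a block $I$. In that case $D^-\in I$, because the bottom of $I$ is a proper initial segment of $D$. Any block containing $D$ or $D^-$ thus meets $I$. It is not properly contained in $I$, as its top would then have size at most $|D|-2$. So it contains $I$. Hence it contains both sets, and its top is not $D^-$. This proves (3).

By (2) and (3), the conjecture is a finite set other than a top if $\mathcal A(D,n)$ is empty. It is a top if $\mathcal A(D,n)$ is finite and non-empty, and it is infinite if $\mathcal A(D,n)$ is infinite. Note also that distinct blocks have distinct tops.

*Decisiveness.* Let $D_1\subseteq D_2\subseteq D_3$ be arbitrary finite sets and let $n_1\le n_2\le n_3$. Write $H_i=W_{h'(D_i,n_i)}$ and $\mathcal A_i=\mathcal A(D_i,n_i)$. Assuming $H_1=H_3=X$, we show $H_2=X$.

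**Case 1:** $X$ is finite and not a top. Then $\mathcal A_1=\mathcal A_3=\emptyset$ and $D_1^\circ=D_3^\circ=X$. Since $X\subseteq D_1\subseteq D_2\subseteq D_3$ and $|D_3\setminus X|\le1$, the set $D_2$ equals $D_1$ or $D_3$. Thus $D_2^\circ=X$. By (3), $D_1$ and $D_2$ belong to the same blocks, so $\mathcal A_2\subseteq\mathcal A_1=\emptyset$. Hence $H_2=X$.

**Case 2:** $X$ is a top or is infinite. We first find a block $I\in\mathcal A_1\cap\mathcal A_3$. If $X$ is a top, take the unique block with this top. If $X$ is infinite, then $D_3\subseteq H_3=H_1$, so some $J\in\mathcal A_1$ contains $D_3$. The infinite chain $\mathcal A_3$ has a member $I$ which is not contained in $J$. Both blocks contain $D_3$, so $J\subseteq I$. Hence $D_1\in I$. As $I$ is $n_3$-active, it is $n_1$-active, and so $I\in\mathcal A_1$.

Since $I$ contains $D_1$ and $D_3$ and is $n_3$-active, also $I\in\mathcal A_2$. Blocks inside $I$ contribute nothing beyond the top of $I$, and blocks containing $I$ contain all three sets $D_i$. Thus, for $i=1,2,3$,

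$$H_i=\bigcup\{Y\mid[E,Y]\in\mathcal B\text{ contains $I$ and is $n_i$-active}\}.$$

This gives $H_1\supseteq H_2\supseteq H_3$, and so $H_2=X$.

*Convergence.* Let $L\in\mathcal L$.

**Case 1:** $L$ is infinite. Take the blocks $[E,Y_i]$ from Lemma 2(b). Given $i$ and $n$, choose $j\ge i$ with $|Y_j|\ge n$. The sequence witnessing that $[E,Y_j]$ is $|Y_j|$-confirmed also witnesses that $[E,Y_i]$ is $n$-confirmed. So all these blocks are $n$-active for all $n$.

Let $D$ be finite with $E\subseteq D\subseteq L$. Almost all $[E,Y_i]$ contain $D$, so $L\subseteq W_{h'(D,n)}$. Any block containing $D$ is comparable with almost all $[E,Y_i]$. Being finite, it is contained in one of them, so its top is a subset of $L$. Hence $W_{h'(D,n)}=L$ for all $n$.

**Case 2:** $L$ is finite. Choose $n_L$ such that for each of the finitely many $\sigma\in L_\#^{\le|L|}$ there is $\tau\in L_\#^{\le n_L}$ with $W_{h(\sigma\tau)}=L$. Then no block $[E,Y]$ with $E\subseteq L\subsetneq Y$ is $n_L$-confirmed. By Lemma 2(a), all such blocks satisfy $|Y|<n_L$. They form a chain with tops of distinct sizes, so there are only finitely many. For all large $n$, none of them is $n$-active.

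If $L$ is not a top, (2) now gives $W_{h'(L,n)}=L^\circ=L$ for all large $n$. Suppose that $L$ is the top of $I=[E,L]$. As $I$ is $0$-confirmed, there is $\sigma\in E_\#^{\le|E|}$ with $L\subseteq W_{h(\sigma)}$. Retentiveness on $L$ gives $L\subseteq W_{h(\sigma\tau)}$ for all $\tau\in L_\#^*$. So $I$ is $n$-active for every $n$, and again $W_{h'(L,n)}=L$ for all large $n$.

*Consistency.* Let $h$ be monotone or weakly monotone on $L\in\mathcal L$, and let $D\subseteq L$ be finite. By (2), $D\not\subseteq W_{h'(D,n)}$ is possible only if there is a block $[E,D]$ which is not $n$-active. But for any block $[E,D]$, some $\sigma\in E_\#^{\le|E|}$ satisfies $D\subseteq W_{h(\sigma)}$. Either restriction then gives $D\subseteq W_{h(\sigma\tau)}$ for all $\tau\in D_\#^*$. So the block is $n$-active for all $n$. □

**Corollary 4.** *We have*

$$[\mathbf{TxtGMonBc}]\cup[\mathbf{TxtGWMonBc}]\subseteq[\tau(\mathbf{Dec})\mathbf{TxtPsdConsBc}]$$

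*and $[\mathbf{TxtGMonBc}]\subsetneq[\tau(\mathbf{Dec})\mathbf{TxtPsdBc}]$. In particular, $[\mathbf{Txt}\beta\mathbf{MonBc}]\subsetneq[\mathbf{Txt}\beta\mathbf{DecBc}]$ for $\beta\in\{\mathbf G,\mathbf{Psd}\}$.*

*Proof.* The inclusions follow from Theorem 3. For strictness we use the standard class $\{\mathbb N\setminus\{x\}\mid x\in\mathbb N\}$. It is learned by omitting the least unseen number, and it has no finite member, so Theorem 3 applies.

Any learner for this class conjectures $\mathbb N\setminus\{0\}$ on some sequence $\sigma$. For $x\notin\mathrm{content}(\sigma)\cup\{0\}$, it conjectures $\mathbb N\setminus\{x\}$ on some extension $\tau$ of $\sigma$. It is therefore not monotone on $\mathbb N\setminus\{y\}$ for $y\notin\mathrm{content}(\tau)\cup\{x\}$. □

The rest of Figure 1 follows from earlier work. The relations not involving $\mathbf{Dec}$ are collected in [8]. As $\mathbf{Mon}$ and $\mathbf{WMon}$ are incomparable there, both lie strictly below $\mathbf{Dec}$. Finally, some explanatorily learnable class is outside $[\mathbf{TxtGDecBc}]$ [2], while every explanatorily learnable class has a partially set-driven non-U-shaped learner [4,9,18].

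We remark that $\mathbf{Psd}$ cannot be replaced by $\mathbf{Sd}$ in Corollary 4, by the classical argument against set-driven learners [9,18]. Split $\mathbb N$ computably into infinite columns $U_e$. For each $e$, search for a finite non-empty $D\subseteq U_e$ with $W_{\varphi_e(D)}\not\subseteq D$. Let $L_e$ be the first set found, or $U_e$ if there is none. As a set-driven learner, $\varphi_e$ fails on $L_e$. A monotone partially set-driven learner for $\{L_e\mid e\in\mathbb N\}$ conjectures $\emptyset$ until it sees a datum from some $U_e$. It then conjectures $U_e$, and switches to $L_e$ if the search succeeds within the number of steps given by its counter.

## 5 Monotone Learners Need U-Shapes

Neither Theorem 3 nor the theorems of [8] assert that the new learner is still monotone. We show that no construction can achieve this.

The idea is as follows. Suppose that a monotone learner $g$ has conjectured a language $A$ which we are still enumerating. At a later sequence $\sigma$, we offer it an infinite language until, on some extension $\tau$, it predicts an unseen element $x$. This device for provoking overgeneralization is classical, compare [9,18]. We then add the new data in $\tau$, but not $x$, to $A$. Monotonicity forces these data into the earlier conjecture $g(\sigma)$. So either $g(\sigma)$ is correct for the data and is abandoned at $\tau$, or it contains a superfluous element, which we use to defeat $g$. Nesting this step produces many U-shapes.

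**Theorem 5.** *There is a class $\mathcal L\in[\mathbf{TxtSdMonBc}]$ such that every $\mathbf{TxtGMonBc}$-learner for $\mathcal L$ makes, for every $k\ge1$, at least $k$ U-shapes on some text for a finite language in $\mathcal L$.*

*Proof.* Split $\mathbb N$ computably into infinite columns $U_e$. For each $e$ we construct a class $\mathcal L_e$ of non-empty subsets of $U_e$ which deals with $g=\varphi_e$. Uniformly in $e$, we also construct a monotone set-driven learner $h_e$ for $\mathcal L_e$. The class $\mathcal L=\bigcup_e\mathcal L_e$ is then learned monotonically by conjecturing $\emptyset$ on empty input and following $h_e$ on inputs $D$ with $\min D\in U_e$.

Fix $e$. Inside $U_e$, reserve an element $a$. For each pair $\alpha=(\rho,k)$ of a finite sequence and a number $k\ge1$, also reserve a *marker* $z^\alpha$, elements $w_m^\alpha$ and infinite sets $Q_m^\alpha,V_m^\alpha$ for all $m\in\mathbb N$. All of these are pairwise disjoint, and the role of each number is computable.

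We enumerate a language $A$, starting with $a$, by running one process for each $\alpha$ in parallel. Algorithm 2 describes process $\alpha$, with superscripts omitted. Only $A$ is shared between the processes. Searches are dovetailed, so they succeed whenever a solution exists.

> **Algorithm 2:** Process $\alpha=(\rho,k)$.
>
> **Initialization:**
>
> 1. Wait until $\mathrm{content}(\rho)\subseteq A$. Set $M\leftarrow\mathrm{content}(\rho)\cup\{z\}$ and $F\leftarrow\emptyset$.
> 2. Search for $\ell$ with $z\in W_{g(\rho z\#^\ell)}$, and set $\sigma_0\leftarrow\rho z\#^\ell$.
>
> **Round $m=0,1,2,\dots$:**
>
> 3. Set $B_m\leftarrow M$, and let $q_0<q_1<\cdots$ list $Q_m\setminus F$. Search for $j$ with $q_j\in W_{g(\sigma_mq_0\cdots q_{j-1})}$. Meanwhile enumerate $q_0,q_1,\dots$ into a set $C_m$, one per step. On success, add $q_0,\dots,q_j$ to $C_m$ and end its enumeration.
> 4. Set $\tau_m\leftarrow\sigma_mq_0\cdots q_{j-1}$, $x_m\leftarrow q_j$ and $v_m\leftarrow\min(V_m\setminus F)$. Add $q_0,\dots,q_{j-1},v_m$ to $M$ and to $A$. Declare round $m$ *open*. If fewer than $k$ rounds are open, go to line 8.
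> 5. Search for an open round $i$ and an element $u\in W_{g(\sigma_i)}\setminus M$.
> 6. If $u\in C_i\cup\dots\cup C_m$, halt.
> 7. Add $C_i\cup\dots\cup C_m$ to $M$ and to $A$, and add $u$ to $F$. *Close* all open rounds $\ge i$.
> 8. Let $\sigma_{m+1}$ be $\tau_m$ followed by a list of $M$.

Only process $\alpha$ puts elements of its sets $Q_m,V_m$ into $A$, and no marker or $w$-element ever enters $A$. So if line 1 is completed, $\rho$ contains no marker and nothing reserved for $\alpha$. From then on, the following invariants hold.

- **(I1)** $\mathrm{content}(\sigma_m)=B_m$ and $\sigma_m\subseteq\tau_m\subsetneq\sigma_{m+1}$. The set $B_m$ is disjoint from $Q_l\cup V_l$ for all $l\ge m$.
- **(I2)** $M\setminus\{z\}\subseteq A$, and $A\cap Q_m=M\cap Q_m$ for all $m$.
- **(I3)** At most $k$ rounds are open. If $i$ is open, then $v_i\in M$ and $x_i\notin M$. If $i$ has been closed, then $C_i\subseteq M$.

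Below, $M$ denotes the union of all values of this variable. The class $\mathcal L_e$ consists of $A$ and, for each process which completes line 1, the following languages.

| Outcome of the process | Languages |
|---|---|
| It stays in line 2 or line 5, or completes infinitely many rounds | $M$ |
| It stays in line 3 of round $m$ | $M\cup C_m$ |
| It halts in line 6 with $i$ and $u$ | $B_i\cup\{w_i\}$ and $B_i\cup\{w_i,u\}$ |

*The monotone learner.* If $D$ contains no marker, let $W_{h_e(D)}=A$. Otherwise, use the process of the least marker in $D$ and let

$$W_{h_e(D)}=\begin{cases}D\cup B_i,&\text{if $i$ is least with }w_i\in D,\\ D\cup M\cup\bigcup\{C_m\mid D\cap Q_m\ne\emptyset,\ D\cap V_m=\emptyset\},&\text{if $D$ contains no }w_i.\end{cases}$$

Sets which are never assigned count as empty. The conjectures are uniformly r.e., and $h_e$ learns $A$ monotonically.

Let $K$ be a language contributed by a process with marker $z$. This is the only marker in $K$, so $h_e$ conjectures $A$ until $z$ appears. We examine the finite sets $D$ with $z\in D\subseteq K$.

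**Case 1:** $K=M$. Every such conjecture contains $K$, so $h_e$ is monotone. Every round which starts is opened, and at most $k$ rounds are never closed. Once $D$ contains $v_i$ for these rounds, only closed rounds contribute a set $C_m$. By (I3), the conjecture is then $M$.

**Case 2:** $K=M\cup C_m$. Here $M=B_m$, so (I1) and (I2) give $A\cap K\subseteq M$ and $K\cap V_m=\emptyset$. The set $W_{h_e(D)}\cap K$ equals $M$ while $D\cap Q_m=\emptyset$, and equals $K$ afterwards. So $h_e$ is monotone. Its conjecture is $K$ once $D$ meets $Q_m$ and contains $v_i$ for all open rounds $i$.

**Case 3:** $K$ is $B_i\cup\{w_i\}$ or $B_i\cup\{w_i,u\}$. We have $u\in Q_l\setminus M$ for some $l\ge i$. By (I2), $u\notin A$, so $A\cap K\subseteq B_i$. We claim that

$$W_{h_e(D)}\cap K=D\cup B_i.$$

This is clear if $w_i\in D$. Otherwise, the conjecture contains $D\cup B_i$ and omits $w_i$. It can contain $u$ only if $D$ meets $Q_l$, which by (I1) means that $u\in D$. This proves the claim, so $h_e$ is monotone. Moreover, $W_{h_e(K)}=K$.

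*The lower bound.* Suppose that $g$ $\mathbf{TxtGMonBc}$-learns $\mathcal L_e$, and let $k\ge1$. Choose $\rho\in A_\#^*$ with $W_{g(\rho)}=A$. Process $(\rho,k)$ completes line 1. We exclude every outcome other than staying in line 5.

**Case 1:** It stays in line 2. Then $\rho z\#^\infty$ is a text for $M$ on which almost all conjectures of $g$ omit $z$. This contradicts convergence.

**Case 2:** It stays in line 3 of round $m$. Then $\sigma_mq_0q_1\cdots$ is a text for $M\cup C_m$. From $\sigma_m$ on, every conjecture omits the next datum. This contradicts convergence.

**Case 3:** It halts with $i$ and $u$. We have $u\in W_{g(\sigma_i)}$. Monotonicity on $B_i\cup\{w_i,u\}$ gives $u\in W_{g(\sigma_iw_i\#^\ell)}$ for all $\ell$. So $g$ fails on the text $\sigma_iw_i\#^\infty$ for $B_i\cup\{w_i\}$.

**Case 4:** It completes infinitely many rounds. Then $\bigcup_m\sigma_m$ is a text for $M$. Call a round *permanent* if it is never closed. There are at most $k$ of these. Call an execution of line 7 *clean* if it leaves only permanent rounds open.

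There are infinitely many clean executions. Indeed, take any round $m_0$ beyond all permanent ones. Just after $m_0$ is opened, let $l$ be the least open round which is not permanent. The later execution which closes $l$ leaves only rounds below $l$ open, and these are permanent by the choice of $l$.

Consider a clean execution in round $m$, with $i$ and $u$. By lines 5 and 6, $u$ has not entered $M$ when this execution ends. Every later execution of line 7 closes only rounds greater than $m$. So all later additions to $M$ are chosen in rounds greater than $m$, which avoid $u$ because $u\in F$. Hence $u\in W_{g(\sigma_i)}\setminus M$. Different executions have different values of $i$, so $g$ errs infinitely often on a text for $M$, a contradiction.

Therefore the process stays in line 5 of some round $m$. Then $M\in\mathcal L_e$ is finite, $T=\tau_mv_m\#^\infty$ is a text for $M$, and exactly $k$ rounds $i_1<\dots<i_k$ are open. Let $i$ be one of them. By (I2) and line 2,

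$$M\setminus\{z\}\subseteq W_{g(\rho)}\quad\text{and}\quad z\in W_{g(\sigma_0)}.$$

Monotonicity on $T$ gives $M\subseteq W_{g(\sigma_i)}$. Since the search in line 5 fails, $W_{g(\sigma_i)}=M$. On the other hand, $x_i\in W_{g(\tau_i)}\setminus M$ by (I3). Thus $g$ is alternately correct and wrong on the prefixes

$$\sigma_{i_1}\subseteq\tau_{i_1}\subseteq\dots\subseteq\sigma_{i_k}\subseteq\tau_{i_k}$$

of $T$. It is eventually correct again, so it makes $k$ U-shapes. □

**Corollary 6.** *For $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$ and $\delta\in\{\mathbf{NU},\mathbf{Dec},\mathbf{Caut},\mathbf{WMon},\mathbf{SemConv}\}$, we have*

$$[\mathbf{Txt}\beta\mathbf{Mon}\delta\mathbf{Bc}]\subsetneq[\mathbf{Txt}\beta\mathbf{MonBc}].$$

*Proof.* By Theorem 5, it suffices to show that $\mathbf{Mon}\delta\mathbf{Bc}$ implies $\mathbf{NU}$. This is immediate for $\mathbf{NU}$ and $\mathbf{Dec}$. A monotone learner can leave a correct conjecture only for a proper superset of the target, and each of the other three restrictions forbids the return from there. □
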